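# Unconditional convergence and sharp rates for weak barycenter algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cazelles, Tobar and Fontbona introduced weak barycenters of probability distributions, together with a fixed-point algorithm and a streaming algorithm to compute them. They proved that the limit points of the streaming algorithm are weak barycenters, assuming a uniform moment bound and that every fixed point is a weak barycenter. We remove both assumptions and prove that the whole sequence converges in Wasserstein distance, for both algorithms. We then determine the speed. For a finite family, convergence is geometric in the sum $\Gamma_k$ of the step sizes if one of the measures has bounded support, or if the dimension is one. If the initial measure has a moment of order $p>2$, the rate is $\Gamma_k^{-(p-2)/4}$. In the plane this exponent is optimal, and for $p=2$ convergence can be arbitrarily slow. We also obtain rates for infinite populations. The main tool is a new error bound for common lower bounds in the convex order.

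## 1 Introduction

The Wasserstein barycenter [1] is a standard way of averaging probability measures. Cazelles, Tobar and Fontbona [8] proposed to replace the squared Wasserstein distance in its definition by the barycentric cost of optimal weak transport (OWT) [11]. The resulting *weak barycenters* describe a latent variable shared by all the inputs. They can be approached by two iterative algorithms, one for a finite family and one for a stream of measures drawn from a population.

The main convergence result of [8], Theorem 4, concerns the streaming algorithm. It says that the iterates are almost surely relatively compact and that their limit points are weak barycenters. It has two hypotheses: the moments of some order $2+\epsilon$ are uniformly bounded over the population, and every solution of a fixed-point equation is a weak barycenter. The validity of the second hypothesis is left open there. For the deterministic algorithm, [8, Proposition 5] shows only that limit points are fixed points. Since weak barycenters are rarely unique, neither statement gives convergence of the sequence, and neither gives a rate.

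Our first goal is to prove convergence without these hypotheses. We show that every fixed point is a weak barycenter, and that both algorithms converge to a single weak barycenter under the second moment condition that defines the problem.

Our second and main goal is to find the rate at which the measures themselves converge. We prove that a measure which is nearly dominated by each input in the convex order is close to one which is exactly dominated by all of them. For a finite family with one boundedly supported member, this gives geometric convergence with an explicit constant. No density or smoothness is needed, and the number of atoms plays no role. For unbounded measures the rate is governed by the tails, and we construct examples with matching lower bounds for every choice of step sizes. In the streaming case, these rates concern the centered iterates; the means follow a separate elementary recursion.

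**Organisation of the paper.** Sec. 2 recalls OWT, the algorithms and related work. Sec. 3 identifies the fixed points and states the error bound. Sec. 4 contains the convergence theorems and Sec. 5 the lower bounds. Sec. 6 lists what remains open. All proofs are in the Appendix.

## 2 Background: optimal weak transport and weak barycenters

We write $\mathcal P_2(\mathbb R^d)$ for the probability measures with finite second moment, equipped with the Wasserstein distance $W_2$. The mean of $\mu$ is $m(\mu)$ and its centered version is $\hat\mu$. We write $\eta\le_c\nu$ when $\int f\,d\eta\le\int f\,d\nu$ for all convex $f$; it suffices to test Lipschitz convex functions. By Strassen's theorem [19], this holds if and only if $\eta$ and $\nu$ admit a martingale coupling.

**Optimal weak transport.** Let $\Pi(\mu,\nu)$ be the set of couplings, and let $\pi_x$ be the disintegration of $\pi$ along its first marginal. The OWT cost is
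$$V(\mu|\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\Big|x-\int y\,d\pi_x(y)\Big|^2d\mu(x).$$
Its interpretation as a projection in the convex order is due to [2, 10]. We use the following form.

**Theorem 1** ([10]; [4], Theorem 1.4). *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$. There is a $1$-Lipschitz map $S_\mu^\nu:\mathbb R^d\to\mathbb R^d$, the gradient of a convex function, such that $S_\mu^\nu\#\mu\le_c\nu$ and*
$$V(\mu|\nu)=\inf_{\eta\le_c\nu}W_2^2(\mu,\eta)=\int|x-S_\mu^\nu(x)|^2d\mu(x).$$
*Every optimal plan $\pi$ satisfies $\int y\,d\pi_x(y)=S_\mu^\nu(x)$ for $\mu$-a.e. $x$.*

**Weak barycenters and their computation.** Throughout, $\mathbb Q$ is a probability measure on $\mathcal P_2(\mathbb R^d)$ with $\iint|y|^2d\nu(y)\,d\mathbb Q(\nu)<\infty$. The set of weak barycenters is
$$\mathcal B=\operatorname*{arg\,min}_{\mu\in\mathcal P_2(\mathbb R^d)}F(\mu),\qquad F(\mu)=\int V(\mu|\nu)\,d\mathbb Q(\nu).$$
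We put $\bar m=\int m(\nu)\,d\mathbb Q$ and $v_{\mathbb Q}=\int|m(\nu)-\bar m|^2d\mathbb Q$. A *finite family* is the case $\mathbb Q=\sum_{i=1}^n\lambda_i\delta_{\nu_i}$, with $\lambda:=\min_i\lambda_i>0$.

Given $\mu_0\in\mathcal P_2(\mathbb R^d)$ and deterministic steps $\gamma_k\in(0,1]$, we consider
$$\mu_{k+1}=\Big[(1-\gamma_k)\,\mathrm{id}+\gamma_k\int S_{\mu_k}^\nu\,d\mathbb Q_k(\nu)\Big]\#\mu_k,\qquad \Gamma_k=\sum_{j<k}\gamma_j.\tag{1}$$
In the *deterministic scheme*, $\mathbb Q_k=\mathbb Q$. For a finite family and $\gamma_k=1$ this is Algorithm 1 of [8], and $\Gamma_k=k$. In the *streaming scheme*, $\mathbb Q_k=\delta_{\nu^k}$ with $\nu^k$ i.i.d. of law $\mathbb Q$. This is Algorithm 2 of [8].

**Related work.** Krannich [16] extends the weak barycenter problem to other exponents and to both orientations of the cost, and gives multi-marginal and dual formulations. Alfonsi and Jourdain [3] and Kim, Kim and Natale [14] prove stability estimates for a single projection in the convex order. From [14] we borrow the lifting of this projection to a Hilbert space.

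After this lifting, (1) is an expected or random projection method [7, 17]. The Fejér monotonicity arguments we use are classical [5]; see [13] for random iterations on compact sets. General theory gives rates for the iterates *assuming* an error bound [5, 6, 13, 17]. Without one, rates are available for the residual [18], which need not control the distance to a solution. Our contribution is to prove an error bound for the convex order and to show that the resulting rates are optimal. To our knowledge, no rate for (1) in $W_2$ was known.

## 3 Weak barycenters as a convex feasibility problem

### 3.1 Lifting and fixed points

Fix a centered $\rho\in\mathcal P_2(\mathbb R^d)$, and let $H=L^2(\rho;\mathbb R^d)$ with norm $\|\cdot\|$. The sets
$$C_\nu=\{Z\in H: Z\#\rho\le_c\hat\nu\},\qquad C=\bigcap_{\nu\in\operatorname{supp}\mathbb Q}C_\nu$$
are closed and convex, contain $0$, and consist of centered maps. Let $P_\nu$ be the metric projection onto $C_\nu$, and set
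$$J(X)=\int\|X-P_\nu X\|^2d\mathbb Q(\nu).$$
Finally, let $\mathcal L\subset H$ be the set of centered $1$-Lipschitz maps on $\operatorname{supp}\rho$. Parts (i) and (ii) below adapt results of [3, 14].

**Lemma 1.**

*(i) If $X\in H$ and $X\#\rho=\hat\mu$, then*
$$P_\nu X=S_\mu^\nu(X+m(\mu))-m(\nu),\qquad V(\mu|\nu)=|m(\mu)-m(\nu)|^2+\|X-P_\nu X\|^2.$$

*(ii) The map $\nu\mapsto P_\nu X$ is continuous. The function $J$ is continuous and vanishes exactly on $C$.*

*(iii) The set $\mathcal L$ is convex, compact in $H$, and stable under every $P_\nu$.*

The next proposition shows that the fixed-point hypothesis of [8, Theorem 4] always holds. The implication (a)⇒(c), and the equivalence (a)⇔(b) for finite families, are from [8].

**Proposition 1.** *For $\mu\in\mathcal P_2(\mathbb R^d)$, the following are equivalent:*

- *(a) $\mu\in\mathcal B$;*
- *(b) $m(\mu)=\bar m$, and $\hat\mu\le_c\hat\nu$ for all $\nu\in\operatorname{supp}\mathbb Q$;*
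- *(c) $\int S_\mu^\nu(x)\,d\mathbb Q(\nu)=x$ for $\mu$-a.e. $x$;*
- *(d) $\big(\int S_\mu^\nu\,d\mathbb Q(\nu)\big)\#\mu=\mu$.*

### 3.2 An error bound in the convex order

We describe the population by three quantities. Let $E_\nu$ be the linear span of $\operatorname{supp}\hat\nu$, that is, the range of the covariance matrix of $\nu$. The first quantity is a number $r>0$ such that
$$\int\langle u,y\rangle_+\,d\hat\nu(y)\ge r|u|\qquad\text{for all }u\in E_\nu.\tag{2}$$
Every single $\nu$ satisfies (2) for some $r>0$, by compactness of the unit sphere of $E_\nu$. The following assumption is therefore automatic for finite families.

**(N)** There is $r>0$ such that (2) holds for $\mathbb Q$-a.e. $\nu$.

Second, let $E$ be the kernel of the quadratic form $x\mapsto\int\operatorname{dist}(x,E_\nu)^2d\mathbb Q(\nu)$. Let $\kappa\ge0$ be the smallest constant such that
$$\operatorname{dist}(x,E)^2\le\kappa^2\int\operatorname{dist}(x,E_\nu)^2d\mathbb Q(\nu)\qquad\text{for all }x\in\mathbb R^d.$$
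It is always finite, and $\kappa=0$ when no input is carried by a hyperplane.

Third, for $\delta\in[0,1]$, let
$$B_\nu(\delta)=\big\{\nu':((1-\delta)\mathrm{id})\#\hat\nu'\le_c\hat\nu\big\},\qquad \omega(\delta)=\operatorname*{ess\,inf}_{\nu\sim\mathbb Q}\ \mathbb Q(B_\nu(\delta)).$$
This measures how often the population produces a constraint almost as strong as a given one. For a finite family, $\omega\ge\lambda$.

When convex sets have a common interior point, an error bound follows by shrinking towards that point [12]. Here the sets $C_\nu$ generally have empty interior, even among centered maps. We instead shrink by a factor that varies from point to point, and then restore the mean.

**Lemma 2.** *Let $X\in H$ be centered, let $e\ge0$ be a measurable function, and let $r>0$. Define*
$$t=\frac{e}{r+e},\qquad \bar t=\int t\,d\rho,\qquad X'=\frac{(1-t)X-\int(1-t)X\,d\rho}{1+2\bar t}.$$
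*Then $\|X-X'\|\le\|tX\|+2\bar t\,\|X\|$. Moreover, suppose that $\nu$ satisfies (2), that $X$ takes values in $E_\nu$, and that $|X-Z|\le e$ a.e. for some $Z\in C_\nu$. Then $X'\in C_\nu$.*

The map $X'$ depends neither on $\nu$ nor on $Z$, so it can satisfy many constraints at once. To state the resulting bound, we set
$$\sigma_\mu^2=\int|x|^2d\hat\mu(x),\qquad \tau_\mu(R)^2=\int(|x|-R)_+^2\,d\hat\mu(x).$$

**Theorem 2.** *Assume (N). Let $\mu\in\mathcal P_2(\mathbb R^d)$, $R\ge0$, and $\delta\in[0,1]$ with $\omega(\delta)>0$. Put*
$$K=\big(\kappa+\omega(\delta)^{-1/2}\big)\Big(1+\frac{R+3\sigma_\mu}{r}\Big).\tag{3}$$
*Then, with $\rho=\hat\mu$, every $X\in\mathcal L$ satisfies*
$$\operatorname{dist}(X,C)\le K\sqrt{J(X)}+\delta\sigma_\mu+\tau_\mu(R).\tag{4}$$
*In particular,*
$$W_2(\mu,\mathcal B)\le K\sqrt{F(\mu)-\min F}+\delta\sigma_\mu+\tau_\mu(R).\tag{5}$$
*Suppose now that the family is finite and that one of $\hat\mu,\hat\nu_1,\dots,\hat\nu_n$ is supported in $\{|x|\le R\}$. Then (4) and (5) hold without their last two terms, with $K$ replaced by*
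$$K_0=\big(\kappa+\lambda^{-1/2}\big)\Big(1+\frac{R+3\sigma_\mu}{r}\Big).\tag{6}$$

Inequality (5) plays the role that the variance inequality plays for Wasserstein barycenters [9].

**Remark 1.** Assume (N) and $E_\nu=\mathbb R^d$ for all inputs. Suppose that the centered inputs depend in a $W_\infty$-Lipschitz way on a parameter in $[0,1]^s$ whose density is bounded below by a positive constant. Then $\omega(\delta)\ge c\,\delta^s$ for some $c>0$; see Appendix A.

## 4 Convergence of the algorithms

### 4.1 Convergence without assumptions

**Theorem 3.** *Let $\mu_0\in\mathcal P_2(\mathbb R^d)$ and $\sum_k\gamma_k=\infty$. For either scheme in (1), there is almost surely a weak barycenter $\mu_\infty$, which is a $1$-Lipschitz image of $\mu_0$, such that $W_2(\hat\mu_k,\hat\mu_\infty)\to0$. Moreover,*
$$W_2(\mu_k,\mu_\infty)\to0$$
*for the deterministic scheme, and almost surely for the streaming scheme if $\sum_k\gamma_k^2<\infty$.*

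This contains [8, Theorem 4]. That statement allows finitely many steps larger than $1$; in that case one applies Theorem 3 conditionally on the iterate following the last such step.

### 4.2 Rates

The error splits as
$$\mathbb E\,W_2^2(\mu_k,\mu_\infty)=\mathbb E|m(\mu_k)-\bar m|^2+\Delta_k^2,\qquad \Delta_k^2:=\mathbb E\,W_2^2(\hat\mu_k,\hat\mu_\infty).$$
The first term is elementary. For Algorithm 1 of [8] it vanishes for $k\ge1$, so that $\Delta_k=W_2(\mu_k,\mu_\infty)$. Our main result bounds the second term.

**Theorem 4.** *Consider either scheme in (1), with $\sum_k\gamma_k=\infty$. Write $\sigma=\sigma_{\mu_0}$ and $\tau=\tau_{\mu_0}$, and take $\mu=\mu_0$ in (3) and (6).*

*(i) For a finite family such that one of $\hat\mu_0,\hat\nu_1,\dots,\hat\nu_n$ is supported in $\{|x|\le R\}$,*
$$\Delta_k^2\le4\sigma^2e^{-\Gamma_k/K_0^2}.$$

*(ii) For any finite family in dimension $d=1$, we have $\Delta_k^2\le4\sigma^2e^{-\lambda\Gamma_k}$.*

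*(iii) Under (N), for all $R\ge0$ and all $\delta$ with $\omega(\delta)>0$,*
$$\Delta_k^2\le4\sigma^2e^{-\Gamma_k/(2K^2)}+8\big(\delta\sigma+\tau(R)\big)^2.$$

*(iv) Assume (N), that $\omega(\delta)\ge c\,\delta^s$ on $(0,1]$ for some $c>0$ and $s\ge0$, and that $\tau(R)=O(R^{1-p/2})$ for some $p\in(2,\infty]$. Here $p=\infty$ means that $\mu_0$ has bounded support. If $a:=s+\frac4{p-2}>0$, then*
$$\Delta_k=O\big(\Gamma_k^{-1/a}\big).$$
*In particular, $\Delta_k=O\big(\Gamma_k^{-(p-2)/4}\big)$ for every finite family when $\mu_0$ has a finite moment of order $p\in(2,\infty)$.*

With square-summable steps, the streaming scheme reaches the parametric rate.

**Corollary 1.** *In the setting of Theorem 4(i), the streaming scheme with $\gamma_k=b/(k+b)$ and $b\ge K_0^2$ satisfies, for $k\ge1$,*
$$\frac{v_{\mathbb Q}}k\le\mathbb E\,W_2^2(\mu_k,\mu_\infty)\le\frac{b\,(v_{\mathbb Q}+4\sigma^2)}k.$$

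## 5 Optimality of the rates

All measures in this section are centered, so that $\Delta_k\ge\mathbb E\,W_2(\mu_k,\mathcal B)$. The lower bounds hold for both schemes and for all steps $\gamma_k\in(0,1]$.

**Theorem 5.** *Consider families of two measures in $\mathcal P_2(\mathbb R^2)$, with arbitrary positive weights and $\mu_0=\nu_1$.*

*(i) For every $p\in(2,\infty)$ there are $\nu_1,\nu_2$ and $c>0$ such that $\tau_{\mu_0}(R)=O(R^{1-p/2})$ and, almost surely,*
$$W_2(\mu_k,\mathcal B)\ge c\,(1+\Gamma_k)^{-(p-2)/4}\qquad\text{for all }k.$$

*(ii) For every function $\varepsilon$ with $\varepsilon(t)\to0$ as $t\to\infty$, there are $\nu_1,\nu_2$ and $t_0$ such that, almost surely, $W_2(\mu_k,\mathcal B)\ge\varepsilon(\Gamma_k)$ whenever $\Gamma_k\ge t_0$.*

Applying (i) with $p'>p$ close to $p$ shows that the exponent is also optimal among measures with a finite $p$-th moment. Thus the moment of order $2+\epsilon$ in [8] is unnecessary for convergence, but second moments alone guarantee no rate. The other parameters in Theorem 4 are needed as well.

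**Proposition 2.**

*(i) For every $s>0$ there is an example on $[-2,2]$ satisfying (N) and $\omega(\delta)\ge\delta^s$, for which $\mathbb E\,W_2(\mu_k,\mathcal B)\ge\frac12(2+2\Gamma_k)^{-1/s}$.*

*(ii) For all $\lambda\in(0,\frac12]$ and $r\in(0,\frac1{40}]$ there is a planar example in the setting of Theorem 4(i), with $R=\sigma=1$ and $\kappa=0$, for which $\mathbb E\,W_2(\mu_k,\mathcal B)\ge\frac14$ whenever $\Gamma_k\le10^{-5}K_0^2$.*

## 6 Discussion

Both algorithms of [8] converge to a weak barycenter with no hypothesis beyond second moments. For finite families, the worst-case rate is geometric for bounded supports, polynomial under polynomial tails, and arbitrarily slow in $\mathcal P_2(\mathbb R^2)$.

Two questions remain. We have shown that the exponent in Theorem 4(iv) is optimal when $s=0$ and when $p=\infty$. We do not know whether it is optimal when heavy tails and rare constraints occur together. Also, the limit $\mu_\infty$ may depend on the initial measure and on the stream, and we do not claim that it is maximal in the convex order. Selecting a maximal weak barycenter, as asked in [8], is a separate problem.

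## A Proofs of Section 3

We use two standard facts. First, by Strassen's theorem and Jensen's inequality,
$$Z\in C_\nu\iff Z(\xi)=\mathbb E[Y|\xi]\ \text{ for some coupling }(\xi,Y)\text{ of }\rho\text{ and }\hat\nu.\tag{7}$$
In particular, elements of $C_\nu$ take values in the closed convex hull of $\operatorname{supp}\hat\nu$, hence in $E_\nu$.

Second, the residual $g=X-P_\nu X$ satisfies $\langle g,Z-P_\nu X\rangle\le0$ for all $Z\in C_\nu$. Expanding $\|X-U\|^2=\|g+P_\nu X-U\|^2$ and taking $Z=P_\nu U$ gives, for all $X,U\in H$,
$$\|P_\nu X-U\|^2\le\|X-U\|^2-\|g\|^2+2\|g\|\,\|U-P_\nu U\|.\tag{8}$$
In particular,
$$\|P_\nu X-U\|^2\le\|X-U\|^2+\|U-P_\nu U\|^2.\tag{9}$$

**Proof of Lemma 1.** (i) For $Z\in C_\nu$, the law of $Z+m(\nu)$ is dominated by $\nu$. Hence Theorem 1 gives
$$|m(\mu)-m(\nu)|^2+\|X-Z\|^2=\|X+m(\mu)-Z-m(\nu)\|^2\ge V(\mu|\nu).$$
Equality holds for $Z=S_\mu^\nu(X+m(\mu))-m(\nu)$, which belongs to $C_\nu$.

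(ii) Let $\epsilon=W_2(\nu,\nu')\ge W_2(\hat\nu,\hat\nu')$. Glue the coupling in (7) to an optimal coupling of $\hat\nu$ and $\hat\nu'$. This shows that every point of $C_\nu$ is within $\epsilon$ of $C_{\nu'}$, and conversely. Since $0\in C_\nu$, we get
$$\langle X-P_\nu X,\,P_{\nu'}X-P_\nu X\rangle\le\epsilon\|X-P_\nu X\|\le\epsilon\|X\|.$$
Adding the symmetric inequality yields $\|P_\nu X-P_{\nu'}X\|^2\le2\epsilon\|X\|$. By this continuity, $J(X)=0$ if and only if $X\in C_\nu$ for all $\nu\in\operatorname{supp}\mathbb Q$. Finally, $\sqrt J$ is $1$-Lipschitz, being the $L^2(\mathbb Q)$ norm of a family of distance functions.

(iii) Convexity is clear, and stability follows from (i) and Theorem 1. For $X\in\mathcal L$,
$$|X(x)|\le\int|x-x'|\,d\rho(x')\le|x|+\sigma_\rho,\qquad \|X\|^2=\tfrac12\iint|X(x)-X(x')|^2d\rho\,d\rho\le\sigma_\rho^2.\tag{10}$$
By the Arzelà–Ascoli theorem and dominated convergence, every sequence in $\mathcal L$ has a subsequence converging to an element of $\mathcal L$, both locally uniformly and in $H$. ∎

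The last argument shows that the two modes of convergence agree on $\mathcal L$. Hence $(x,\nu)\mapsto P_\nu X(x)$ is jointly continuous for $X\in\mathcal L$, which justifies the integrals over $\nu$ in (1) and below.

**Proof of Proposition 1.** Take $\rho=\hat\mu$ and $X=\mathrm{id}$. By Lemma 1(i),
$$F(\mu)=v_{\mathbb Q}+|m(\mu)-\bar m|^2+J(X).\tag{11}$$
The last two terms vanish for $\mu=\delta_{\bar m}$, so $\min F=v_{\mathbb Q}$. Then (a)⇔(b) follows from Lemma 1(ii).

Under (b), $S_\mu^\nu(x)=x-\bar m+m(\nu)$ on $\operatorname{supp}\mu$ for every $\nu\in\operatorname{supp}\mathbb Q$. This gives (c), which implies (d).

Under (d), equality of the means gives $m(\mu)=\bar m$. Equality of the variances, Jensen's inequality and (8) with $U=0$ give
$$\|X\|^2=\Big\|\int P_\nu X\,d\mathbb Q\Big\|^2\le\int\|P_\nu X\|^2d\mathbb Q\le\|X\|^2-J(X).$$
Thus $J(X)=0$, and (b) holds. ∎

**Proof of Lemma 2.** Since $X$ is centered,
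$$(1+2\bar t)(X-X')=2\bar tX+\Big(tX-\int tX\,d\rho\Big),$$
and the norm bound follows.

Let $f$ be convex and Lipschitz, and put $I=\int f\,d\hat\nu$. We must show that $\int f(X')\,d\rho\le I$. Both $X'$ and $\hat\nu$ are centered, so we may subtract an affine function and assume $f\ge0=f(0)$.

The zonoid $\{\int h(y)\,y\,d\hat\nu(y):0\le h\le1\}$ (see [15]) is a compact convex subset of $E_\nu$. Its support function is the left-hand side of (2), so it contains every $w\in E_\nu$ with $|w|\le r$. Writing $w=\int h(y)\,y\,d\hat\nu$ and using convexity twice, we obtain
$$f(w)\le\int f(h(y)y)\,d\hat\nu\le\int hf\,d\hat\nu\le I\qquad(w\in E_\nu,\ |w|\le r).\tag{12}$$

Define $W=r(X-Z)/e$ where $e>0$, and $W=0$ elsewhere. Then $W$ takes values in $E_\nu$, satisfies $|W|\le r$, and $(1-t)X=(1-t)Z+tW$. Since $Z$ is centered,
$$(1+2\bar t)X'(x)=(1-t(x))Z(x)+t(x)W(x)+\int tZ\,d\rho+\int t\,(-W)\,d\rho.$$
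The weights on the right are nonnegative and have total mass $1+2\bar t$. By Jensen's inequality and (12),
$$(1+2\bar t)f(X'(x))\le(1-t(x))f(Z(x))+t(x)I+\int tf(Z)\,d\rho+\bar tI.$$
Integrating in $x$ gives
$$(1+2\bar t)\int f(X')\,d\rho\le\int f(Z)\,d\rho+2\bar tI\le(1+2\bar t)I.\qquad∎$$

**Proof of Theorem 2.** Write $\sigma=\sigma_\mu$ and fix $X\in\mathcal L$. Set
$$e_0(x)=\Big(\int|X(x)-P_\nu X(x)|^2d\mathbb Q(\nu)\Big)^{1/2},\qquad e=\big(\kappa+\omega(\delta)^{-1/2}\big)e_0,$$
so that $\|e_0\|^2=J(X)$. Let $X_E(x)$ be the orthogonal projection of $X(x)$ onto $E$. Since $P_\nu X(x)\in E_\nu$, the definition of $\kappa$ gives $|X-X_E|\le\kappa e_0$. The centered map $U=(1-\delta)X_E$ therefore satisfies
$$|U|\le|X|,\qquad\|X-U\|\le\kappa\|e_0\|+\delta\sigma.\tag{13}$$

For $\mathbb Q$-a.e. $\nu$, inequality (2) holds, $\mathbb Q(B_\nu(\delta))\ge\omega(\delta)$, and $E\subset E_\nu$ (check this on a basis of $E$). Fix such a $\nu$ and put $B=B_\nu(\delta)$. For $\nu'\in B$ we have $(1-\delta)P_{\nu'}X\in C_\nu$. Since $C_\nu$ is closed and convex,
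$$Z_\nu:=\frac{1-\delta}{\mathbb Q(B)}\int_BP_{\nu'}X\,d\mathbb Q(\nu')\in C_\nu.$$
By the Cauchy–Schwarz inequality, $|(1-\delta)X-Z_\nu|\le\omega(\delta)^{-1/2}e_0$. Hence $|U-Z_\nu|\le e$.

Apply Lemma 2 to $U$ and $e$. The resulting map $U'$ belongs to $C_\nu$ for a.e. $\nu$, hence to $C$ by Lemma 1(ii). We have $t\le\min(1,e/r)$. By (10), we also have $\|U\|\le\sigma$ and $|U(x)|\le R+\sigma+(|x|-R)_+$. Therefore
$$\|U-U'\|\le\|tU\|+2\bar t\sigma\le\tau_\mu(R)+\frac{R+3\sigma}r\,\|e\|.$$
Together with (13), this proves (4).

For $Z\in C$, the measure $(Z+\bar m)\#\rho$ belongs to $\mathcal B$. Thus $W_2^2(\mu,\mathcal B)\le|m(\mu)-\bar m|^2+\operatorname{dist}(\mathrm{id},C)^2$. Now (5) follows from (4), (11), the triangle inequality in $\mathbb R^2$, and $K\ge1$.

For a finite family, take $\delta=0$ and use $\omega(0)\ge\lambda$. If $\hat\mu$ is supported in $\{|x|\le R\}$, then $\tau_\mu(R)=0$ and we are done. If $\hat\nu_i$ is supported there, then $|P_{\nu_i}X|\le R$, so
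$$\|tU\|\le\|tX\|\le R\|t\|+\|X-P_{\nu_i}X\|\le\frac Rr\|e\|+\lambda^{-1/2}\|e_0\|.$$
Adding $2\bar t\sigma\le2\sigma\|e\|/r$ and (13) gives $\|X-U'\|\le K_0\|e_0\|$. ∎

**Proof of Remark 1.** Let $\nu$ satisfy (2), and let $Y\sim\hat\nu$ and $Y'\sim\hat\nu'$ satisfy $|Y-Y'|\le\delta r$. Then $(1-\delta)Y'=(1-\delta)Y+\delta W$ with $|W|\le r$. For $f$ normalised as in the proof of Lemma 2, (12) gives $\mathbb Ef((1-\delta)Y')\le I$, so $\nu'\in B_\nu(\delta)$. Thus $B_\nu(\delta)$ contains all inputs whose parameter is within a fixed multiple of $\delta$ of the parameter of $\nu$. ∎

## B Proofs of Section 4

From now on $\rho=\hat\mu_0$. Set $X_0=\mathrm{id}$, $m_0=m(\mu_0)$, and
$$X_{k+1}=(1-\gamma_k)X_k+\gamma_k\int P_\nu X_k\,d\mathbb Q_k,\qquad m_{k+1}=(1-\gamma_k)m_k+\gamma_k\int m(\nu)\,d\mathbb Q_k.\tag{14}$$
By Lemma 1 and induction, $X_k\in\mathcal L$ and $\mu_k=(X_k+m_k)\#\rho$.

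Almost surely, every $\mathbb Q_k$ is carried by $\operatorname{supp}\mathbb Q$. On this event, (8) and convexity of the squared norm give, for all $k$ and all $U\in C$,
$$\|X_{k+1}-U\|^2\le\|X_k-U\|^2-\gamma_k\int\|X_k-P_\nu X_k\|^2d\mathbb Q_k.\tag{15}$$
Put $d_k^2=\mathbb E\operatorname{dist}(X_k,C)^2$. Choose for $U$ the projection of $X_k$ onto $C$ and take expectations. Since $\mathbb Q_k$ is independent of $X_k$ and has mean $\mathbb Q$,
$$d_{k+1}^2\le d_k^2-\gamma_k\,\mathbb EJ(X_k),\qquad d_0\le\sigma.\tag{16}$$

**Proof of Theorem 3.** By (16), $\sum_k\gamma_kJ(X_k)<\infty$ almost surely, so $\liminf_kJ(X_k)=0$. By compactness of $\mathcal L$ and Lemma 1(ii), a subsequence converges to some $X_\infty\in\mathcal L\cap C$. By (15), $\|X_k-X_\infty\|$ is nonincreasing, so the whole sequence converges. The measure $\mu_\infty=(X_\infty+\bar m)\#\rho$ belongs to $\mathcal B$ by Proposition 1, and $W_2(\hat\mu_k,\hat\mu_\infty)\le\|X_k-X_\infty\|\to0$.

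It remains to treat $\epsilon_k=|m_k-\bar m|^2$. For the deterministic scheme, $\epsilon_{k+1}=(1-\gamma_k)^2\epsilon_k$, so $\epsilon_k\to0$. For the streaming scheme,
$$\mathbb E[\epsilon_{k+1}\mid\nu^0,\dots,\nu^{k-1}]=(1-\gamma_k)^2\epsilon_k+\gamma_k^2v_{\mathbb Q}.\tag{17}$$
Hence $\epsilon_k+v_{\mathbb Q}\sum_{j\ge k}\gamma_j^2$ is a nonnegative supermartingale, and $\epsilon_k$ converges almost surely. Taking expectations in (17) and summing gives $\sum_k\gamma_k\mathbb E\epsilon_k<\infty$, so the limit is $0$. ∎

**Proof of Theorem 4.** By (15), $\|X_\infty-U\|\le\|X_k-U\|$ for every $U\in C$. Hence $\|X_k-X_\infty\|\le2\operatorname{dist}(X_k,C)$, and $\Delta_k\le2d_k$. It suffices to bound $d_k$.

(i) Theorem 2 gives $d_k^2\le K_0^2\,\mathbb EJ(X_k)$. By (16), $d_{k+1}^2\le(1-\gamma_k/K_0^2)\,d_k^2$.

(ii) Let $X\in H$ be centered. In dimension one, Lemma 1 and Theorem 1 give $P_\nu X=S(X)$, where $S$ and $\mathrm{id}-S$ are both nondecreasing. For a Lipschitz convex $f$ with right derivative $f'$,
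$$\int\big[f(X)-f(S(X))\big]d\rho\ge\int f'(S(X))\,\big(X-S(X)\big)\,d\rho\ge0.$$
The last step is Chebyshev's covariance inequality, since $X-S(X)$ is centered. Thus each projection decreases the law in the convex order, and $Z=P_{\nu_n}\cdots P_{\nu_1}X$ belongs to $C$. Applying (9) $n$ times with $U=X$ gives
$$\|Z-X\|^2\le\sum_i\|X-P_{\nu_i}X\|^2\le J(X)/\lambda.$$
We conclude as in (i).

(iii) Let $h=\delta\sigma+\tau(R)$. By (4) and Minkowski's inequality,
$$d_k\le K\sqrt{\mathbb EJ(X_k)}+h.\tag{18}$$
So $\mathbb EJ(X_k)\ge(d_k^2-2h^2)/(2K^2)$, and (16) gives
$$d_{k+1}^2-2h^2\le\Big(1-\frac{\gamma_k}{2K^2}\Big)(d_k^2-2h^2).$$
The factors lie in $[0,1]$, so iteration yields $d_k^2\le2h^2+\sigma^2e^{-\Gamma_k/(2K^2)}$.

(iv) We may assume that every $d_k$ is positive. The constants $c_i>0$ below do not depend on $k$. Choose $\delta=d_k/(4\sigma)$ and $R=c_1d_k^{-2/(p-2)}$, with $c_1$ so large that $\tau(R)\le d_k/4$. Since $d_k\le\sigma$, formula (3) gives $K\le c_2d_k^{-a/2}$. By (18),
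$$\mathbb EJ(X_k)\ge\frac{d_k^2}{4K^2}\ge c_3\,d_k^{2+a}.$$
Thus $d_{k+1}^2\le d_k^2\exp(-c_3\gamma_kd_k^a)$, which implies $d_{k+1}^{-a}\ge d_k^{-a}+\frac a2c_3\gamma_k$. Summing gives the claim.

For a finite family we can take $s=0$, and the last assertion follows from $\tau(R)^2\le R^{2-p}\int|x|^pd\hat\mu_0$. ∎

**Proof of Corollary 1.** Since $\gamma_0=1$, the mean $m_k$ is a deterministic convex combination of $m(\nu^0),\dots,m(\nu^{k-1})$. Hence $\mathbb E\epsilon_k\ge v_{\mathbb Q}/k$.

Since $b\ge1$, we have $(1-\gamma_k)\gamma_{k-1}\le\gamma_k$. Induction in (17) then gives $\mathbb E\epsilon_k\le\gamma_{k-1}v_{\mathbb Q}\le bv_{\mathbb Q}/k$. Finally, $\Gamma_k\ge b\log(1+k/b)$, so Theorem 4(i) gives $\Delta_k^2\le4\sigma^2b/k$. ∎

## C Proofs of Section 5

### C.1 Slow convergence in the plane

Fix $p\in(2,\infty)$ and a probability measure $\alpha$ on $(2,p]$ with $\int(q-2)^{-1}d\alpha(q)<\infty$. Let $\rho$ be the symmetric law on $\mathbb R$ with
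$$\rho(\{0\})=\tfrac12,\qquad \Phi(x):=\rho((x,\infty))=\tfrac14\int(1+x)^{-q}d\alpha(q)\quad(x\ge0).$$
Its support is $\mathbb R$, and direct integration gives
$$\int|x|\,d\rho\le\tfrac12,\qquad \tau(R)^2:=\int(|x|-R)_+^2d\rho=\int\frac{(1+R)^{2-q}}{(q-1)(q-2)}\,d\alpha(q).\tag{19}$$

Let $\xi\sim\rho$, and let $\mu_0=\nu_1$ be the law of $(\xi,0)$. Let $\nu_2$ be the law of the vector equal to $(\xi,1)$ if $\xi\ne0$, and to $y_*:=(0,-1)$ if $\xi=0$. Both measures are centered. We identify $\mu_0$ with $\rho$, so that $X_0(x)=(x,0)$.

A common lower bound of $\nu_1$ and $\nu_2$ must have markedly smaller tails than $\mu_0$. We will show that the algorithm moves every point horizontally by only $O(\sqrt{1+\Gamma_k})$.

Let $\mathcal I$ be the convex set of maps $(u,v)\in\mathcal L$ such that $u$ is odd, $v$ is even, $0\le u(x)\le x$ for $x\ge0$, and $v(0)\le v\le1$. It contains $X_0$. By (10) and (19), every $X\in\mathcal L$ has $|X(0)|\le\frac12$. Hence $-\frac12\le v\le1$ for $(u,v)\in\mathcal I$.

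**Lemma 3.** *The set $\mathcal I$ is stable under $P_{\nu_1}$ and $P_{\nu_2}$. For $X=(u,v)\in\mathcal I$ we have $P_{\nu_1}X=(u,0)$. The first coordinate $g_1$ of $g=X-P_{\nu_2}X$ is odd and nonnegative on $[0,\infty)$, and for every $R>0$,*
$$\sup g_1\le\frac6R+\int_0^\infty g_1\,\chi_R\,d\rho,\qquad\chi_R(x):=\frac1{\Phi(\min(4x,R))}.\tag{20}$$

**Proof.** Since $u$ is odd and $|u(x)|\le|x|$, we have $u\#\rho\le_c\rho$. Elements of $C_{\nu_1}$ have zero second coordinate, so $P_{\nu_1}X=(u,0)\in\mathcal I$.

*Step 1: a monotone coupling.* Let $Z=(z_1,z_2)=P_{\nu_2}X\in\mathcal L$. The isometry $(u,v)\mapsto(-u(-\,\cdot),v(-\,\cdot))$ of $H$ preserves $C_{\nu_2}$ and fixes $X$, so it fixes $Z$. Thus $z_1$ is odd and $z_2$ is even.

By (7), $Z(\xi)=\mathbb E[Y|\xi]$ for a pair $(\xi,Y)$ with law $\pi\in\Pi(\rho,\nu_2)$. After averaging $\pi$ with its reflection, we may assume that it is invariant under $(x,y_1,y_2)\mapsto(-x,-y_1,y_2)$.

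By (7) and the variational inequality for $P_{\nu_2}$, the plan $\pi$ maximises $\int\langle g(x),y\rangle\,d\pi$ over $\Pi(\rho,\nu_2)$. It is therefore optimal for the continuous cost $|g(x)-y|^2$, with finite value. The support of such a plan is cyclically monotone for the cost [20, Theorem 5.10]. In particular,
$$\langle g(x)-g(x'),\,y-y'\rangle\ge0\qquad\text{for all }(x,y),(x',y')\in\operatorname{supp}\pi.\tag{21}$$

*Step 2: $Z\in\mathcal I$.* Applying (21) to a point and its reflection gives $g_1(x)y_1\ge0$ on $\operatorname{supp}\pi$. Hence $g_1z_1\ge0$ a.e., and everywhere by continuity. Since $g_1+z_1=u$, both $g_1(x)$ and $z_1(x)$ lie in $[0,x]$ for $x\ge0$.

Clearly $z_2\le1$. For a.e. $x$ with $z_2(x)<1$, we have $(x,y_*)\in\operatorname{supp}\pi$. Apply (21) to this point and to $(0,y')$, and average over $y'\sim\pi_0$, which is legitimate because $0$ is an atom of $\rho$. As $z_1(0)=0$, we obtain
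$$\big(g_2(x)-g_2(0)\big)\big(1+z_2(0)\big)\le0.$$
Since $z_2(0)\ge-\frac12$, it follows that $g_2(x)\le g_2(0)$. Therefore $z_2(x)-z_2(0)\ge v(x)-v(0)\ge0$. The inequality $z_2(x)\ge z_2(0)$ is trivial where $z_2(x)=1$, so it holds everywhere by continuity. Thus $Z\in\mathcal I$, and consequently
$$|g_2|\le\tfrac32,\qquad\mathbb P(Y_2=1\mid\xi)=\tfrac12\big(1+z_2(\xi)\big)\ge\tfrac14.\tag{22}$$

*Step 3: level sets of $g_1$.* Let $M=\sup g_1\in[0,\infty]$. We may assume $M>0$. For $0<\theta<M$, the set $A_\theta=\{g_1>\theta\}$ is a nonempty open subset of $(0,\infty)$. By (22), the event $G_\theta=\{\xi\in A_\theta,\ Y_2=1\}$ has positive probability. Let $y_\theta$ be the essential infimum of $Y_1$ on $G_\theta$. It is nonnegative by Step 2.

Applying (21) to two points with $y_2=y_2'=1$ shows that $Y_1\le y_\theta$ a.s. on $\{\xi\notin A_\theta,\ Y_2=1\}$. Moreover, $Y_1$ vanishes on $\{Y_2=-1\}$ and has no atoms on $\{Y_2=1\}$. Thus, up to null sets,
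$$G_\theta=\{Y_1>y_\theta\}.\tag{23}$$
With (22), this gives
$$\rho(A_\theta)\ge\Phi(y_\theta),\qquad x\ge z_1(x)\ge y_\theta/4\quad\text{for a.e. }x\in A_\theta.\tag{24}$$

We claim that $(x,y_*)\in\operatorname{supp}\pi$ for some $x\in A_\theta$. Otherwise (23) gives $\{\xi\in A_\theta\}=\{Y_1>y_\theta\}$ a.s., so that $\rho(A_\theta)=\Phi(y_\theta)$. Among sets of this measure, $(y_\theta,\infty)$ maximises $\int x\,d\rho$. Since $Y_1\sim\rho$, we would get
$$\int_{A_\theta}z_1\,d\rho=\int_{(y_\theta,\infty)}x\,d\rho\ge\int_{A_\theta}x\,d\rho\ge\int_{A_\theta}u\,d\rho.$$
This contradicts $u-z_1>\theta$ on $A_\theta$.

*Step 4: conclusion.* Apply (21) to such a point $(x,y_*)$ and to any $(x',y')\in\operatorname{supp}\pi$ with $y_1'>R$. By (22),
$$\big(g_1(x)-g_1(x')\big)\,y_1'\le2\big(g_2(x')-g_2(x)\big)\le6.$$
So $g_1(x')>\theta-6/R$. Letting $\theta\uparrow M$ shows that $M<\infty$ and that $g_1(\xi)\ge M-6/R$ a.s. on $\{Y_1>R\}$.

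Now let $0<\theta<M-6/R$. Then $\{Y_1>R\}\subset G_\theta$ a.s., so $y_\theta\le R$ by (23). By (24), $\chi_R\ge1/\Phi(y_\theta)$ a.e. on $A_\theta$, and hence $\int_{A_\theta}\chi_R\,d\rho\ge1$. Integrating over $\theta$ gives $\int_0^\infty g_1\chi_R\,d\rho\ge M-6/R$. ∎

**Proof of Theorem 5.** By Lemma 3, $X_k=(u_k,v_k)\in\mathcal I$ for all $k$. Put $g^j=X_j-P_{\nu_2}X_j$ and $\beta_j=\gamma_j\mathbb Q_j(\{\nu_2\})\le\gamma_j$. Then (14) gives
$$x-u_k(x)=\sum_{j<k}\beta_j\,g_1^j(x).$$
Sum (20) with the weights $\beta_j$, and use $x-u_k(x)\le x$ for $x\ge0$. This yields
$$\sup_x|x-u_k(x)|\le\frac{6\Gamma_k}R+\int_0^\infty x\,\chi_R(x)\,d\rho(x).$$
From the definition of $\Phi$, we have $-x\Phi'(x)\le p\,\Phi(x)$ and $\Phi(4x)\ge4^{-p}\Phi(x)$. For $x\ge R$ we also have $\Phi(x)\le\big(\frac{1+R}{1+x}\big)^2\Phi(R)$. Splitting the integral at $R$, we get
$$\int_0^\infty x\chi_R\,d\rho\le p\int_0^\infty\frac{\Phi(x)}{\Phi(\min(4x,R))}\,dx\le p\,(4^pR+1+R).$$
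With $R=\sqrt{1+\Gamma_k}$, it follows that
$$\sup_x|x-u_k(x)|\le\ell_k:=D_p\sqrt{1+\Gamma_k},\qquad D_p=6+p(4^p+2).\tag{25}$$

The functional $N(\eta)=\big(\int(|x_1|-\ell_k)_+^2\,d\eta(x)\big)^{1/2}$ is $1$-Lipschitz for $W_2$. By (25), $N(\mu_k)\ge\tau(2\ell_k)$.

Let $\eta\in\mathcal B$. Since $\eta\le_c\nu_1$, it is carried by the horizontal axis. Let $(W,Y)$ be a martingale coupling of $\eta$ and $\nu_2$. Then $\mathbb P(Y_2=1\mid W)=\frac12$, so the first coordinate of $W$ is the conditional mean of $Y_1/2$ given $W$ and $\{Y_2=1\}$. By Jensen's inequality,
$$N(\eta)^2\le2\,\mathbb E\big(|Y_1|/2-\ell_k\big)_+^2=\tfrac12\tau(2\ell_k)^2.$$
We conclude that
$$W_2(\mu_k,\mathcal B)\ge(1-2^{-1/2})\,\tau(2\ell_k)\ge\tfrac14\tau(2\ell_k).\tag{26}$$

For (i), take $\alpha=\delta_p$ and use (19).

For (ii), take $p=3$. Choose $t_j\uparrow\infty$ such that $\varepsilon\le4^{-j}$ on $[t_j,\infty)$. Then choose $q_j\in(2,3]$ so close to $2$ that $(1+2D_3\sqrt{1+t_{j+1}})^{2-q_j}\ge\frac12$. Set
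$$\alpha=c\sum_{j\ge1}2^{-j}(q_j-2)\,\delta_{q_j},$$
where $c\ge1$ is the normalising constant. Then $\int(q-2)^{-1}d\alpha=c<\infty$. If $t_j\le\Gamma_k\le t_{j+1}$, then (19) gives $\tau(2\ell_k)^2\ge2^{-j-2}$. For $j\ge2$, (26) therefore yields
$$W_2(\mu_k,\mathcal B)\ge2^{-j/2-3}\ge4^{-j}\ge\varepsilon(\Gamma_k).\qquad∎$$

### C.2 Dependence on the population

**Proof of Proposition 2.** (i) Put $\eta_z=\frac12(\delta_{-1-z}+\delta_{1+z})$. Let $\mathbb Q$ be the law of $\eta_\zeta$, where $\mathbb P(\zeta\le t)=t^s$ on $[0,1]$, and let $\mu_0=\eta_1$. Then (N) holds with $r=\frac12$. Since $(1-\delta)(1+\delta)\le1$, we have $\omega(\delta)\ge\mathbb P(\zeta\le\delta)=\delta^s$.

The centered elements of $H$ form a line, on which each $C_\nu$ is a symmetric interval. Hence $\mu_k=\eta_{z_k}$, with $z_0=1$ and
$$z_{k+1}=z_k-\gamma_k\int(z_k-\zeta)_+\,d\mathbb Q_k.$$
Every weak barycenter is supported in $[-1,1]$, so $W_2(\mu_k,\mathcal B)\ge z_k$. The right-hand side of the recursion is nondecreasing in $z_k$. Therefore, for $t\in(0,1]$,
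$$\min(z_{k+1},t)\ge\min(z_k,t)-\gamma_k\,t\,\mathbb Q_k(\zeta<t).$$
It follows that $\mathbb Ez_k\ge t-\Gamma_kt^{1+s}$. Take $t=(2+2\Gamma_k)^{-1/s}$.

(ii) Let $\theta=4r\le\frac1{10}$, and let $\xi_1,\xi_2$ be independent uniform signs. Let $\mu_0$, $\nu_1$ and $\nu_2$ be the respective laws of
$$(\xi_1,0),\qquad(\xi_1,\theta\xi_2),\qquad(\xi_1,\theta\xi_2+4\theta\xi_1),$$
and give $\nu_1,\nu_2$ the weights $1-\lambda,\lambda$.

For a unit vector $u$, the left-hand side of (2) equals $\frac12\max(|u_1+cu_2|,\theta|u_2|)$, with $c=0$ for $\nu_1$ and $c=4\theta$ for $\nu_2$. Distinguishing the cases $|u_2|\ge\frac12$ and $|u_2|<\frac12$ shows that this is at least $\theta/4=r$. Hence
$$K_0=\lambda^{-1/2}(1+16/\theta)\le\frac{17}{\theta\sqrt\lambda}.$$

A weak barycenter is supported in both strips $\{|x_2|\le\theta\}$ and $\{|x_2-4\theta x_1|\le\theta\}$, hence in $\{|x_1|\le\frac12\}$. So $W_2(\mu_0,\mathcal B)\ge\frac12$.

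On the other hand, $X_0\in C_{\nu_1}$, and the map $x\mapsto(x_1,4\theta x_1)$ belongs to $C_{\nu_2}$. Thus $J(X_0)\le16\lambda\theta^2$. By (14), convexity, and (9) with $U=X_0$,
$$\mathbb E\|X_k-X_0\|^2\le\Gamma_kJ(X_0)\le16\lambda\theta^2\,\Gamma_k.$$
If $\Gamma_k\le10^{-5}K_0^2$, the right-hand side is at most $\frac1{16}$. Hence $\mathbb E\,W_2(\mu_k,\mathcal B)\ge\frac12-\frac14=\frac14$. ∎

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 43, 2011.

[2] A. Alfonsi, J. Corbetta and B. Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. *Ann. Inst. H. Poincaré Probab. Statist.*, 56, 2020.

[3] A. Alfonsi and B. Jourdain. Wasserstein projections in the convex order: regularity and characterization in the quadratic Gaussian case. arXiv:2506.23981, 2025.

[4] J. Backhoff-Veraguas, M. Beiglböck and G. Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. *Calc. Var. Partial Differential Equations*, 58, 2019.

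[5] H. H. Bauschke and J. M. Borwein. On projection algorithms for solving convex feasibility problems. *SIAM Review*, 38, 1996.

[6] J. M. Borwein, G. Li and M. K. Tam. Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity. arXiv:1510.06823, 2015.

[7] D. Butnariu and S. D. Flåm. Strong convergence of expected-projection methods in Hilbert spaces. *Numer. Funct. Anal. Optim.*, 16, 1995.

[8] E. Cazelles, F. Tobar and J. Fontbona. A novel notion of barycenter for probability distributions based on optimal weak mass transport. *NeurIPS*, 2021. Corrected version: arXiv:2102.13380.

[9] S. Chewi, T. Maunu, P. Rigollet and A. Stromme. Gradient descent algorithms for Bures–Wasserstein barycenters. *COLT*, 2020.

[10] N. Gozlan and N. Juillet. On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.*, 120, 2020.

[11] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 273, 2017.

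[12] L. G. Gubin, B. T. Polyak and E. V. Raik. The method of projections for finding the common point of convex sets. *USSR Comput. Math. Math. Phys.*, 7, 1967.

[13] N. Hermer, D. R. Luke and A. Sturm. Random function iterations for consistent stochastic feasibility. arXiv:1808.05426, 2018.

[14] J. Kim, Y.-H. Kim and A. Natale. Stability of Wasserstein projections in convex order via metric extrapolation. arXiv:2507.19221, 2025.

[15] G. Koshevoy and K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*, 4, 1998.

[16] F. Krannich. Centroids for weak optimal transport with barycentric cost. arXiv:2609.17784, 2026.

[17] A. Nedić. Random projection algorithms for convex set intersection problems. *49th IEEE Conference on Decision and Control*, 2010.

[18] M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

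[19] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

[20] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
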